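# On the dimension needed to capture the global maximizers of the information divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponential family of dimension $d$ on a finite set is known to lie in a family of dimension at most $3d+2$ whose closure contains all local maximizers of the divergence from the first family. The factor three is shown to be optimal even if only the global maximizers have to be reached. For every $d\geqslant 8$, families are constructed that require dimension at least $3d-14$. Their reference measures are constant except for one heavy atom. For these families and $d<d^*\leqslant 3d-15$, the best enlargement of dimension $d^*$ leaves, asymptotically in the number of states, the fraction $(3d-d^*)/(2d)+O(1/d)$ of the maximal divergence.

*Mathematics Subject Classification.* Primary 94A17; secondary 62B10, 52B11, 05D10.

*Key words and phrases.* Kullback–Leibler divergence, exponential family, global maximizer, neighborly polytope, Cantor set.

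## 1. Introduction

Let $Z$ be a finite set, $\nu$ a strictly positive measure on $Z$, and $H$ a subspace of $\mathbb R^Z$ containing the constants. The exponential family $\mathcal E=\mathcal E_{\nu,H}$ consists of the probability measures (pm's) $Q_u$ proportional to $\nu e^u$, $u\in H$. Its dimension is $\dim H-1$. For a pm $P$, write $D(P\|\nu)=\sum_z P(z)\ln[P(z)/\nu(z)]$ and $D(P\|\mathcal E)=\inf_{u\in H}D(P\|Q_u)$.

An *enlargement* of $\mathcal E$ is an exponential family $\mathcal E^*\supseteq\mathcal E$ on $Z$. It has the form $\mathcal E_{\nu,H^*}$ with $H^*\supseteq H$. It *captures* $P$ if $D(P\|\mathcal E^*)=0$, that is, if its closure contains $P$.

Maximization of $D(\cdot\|\mathcal E)$ was proposed by Ay [3] as a model of infomax learning. One of the questions behind it is how many parameters a system needs in order to reach the optima. Matúš and Ay [12, Proposition 3] proved that every family of dimension $d$ has an enlargement of dimension at most $3d+2$ capturing all local maximizers.

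Global maximizers can be much cheaper. For the multi-information of equal units, Ay and Knauf [4] reached them by a family whose dimension does not depend on the number of units. Optimality conditions and algorithms are found in [11, 13, 1].

A lower bound comes from the convex families of [12, Section 2]. With $d+1$ large equal blocks and the counting measure, every transversal of the blocks supports a global maximizer. Sanyal's topological theorem on Minkowski sums [14, Theorem 1.3] then forces the dimension $2d+2$. I know of no larger published lower bound.

This paper shows that the worst-case dimension for global maximizers lies between $3d-14$ and $3d+2$ when $d\geqslant8$, see Corollary 1 of Section 5. Theorem 1 of that section describes, for the families constructed here, what smaller enlargements can achieve: two additional parameters remove about one $d$-th of the divergence, and the maximal divergence is arbitrarily large.

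The construction has two competing aims. Many pm's must attain exactly the same largest divergence, as they do for a convex family. Yet the statistics must be so irregular that they are of almost no use in reaching these pm's. Section 2 provides a Cantor set for this purpose. It is controlled by three additive coordinates, but all its linear images of rank three have dimension greater than two. Section 3 perturbs a convex family along this set and finds all global maximizers. Section 4 proves the underlying geometric lower bound, Proposition 2.

## 2. A Cantor set

Fix an integer $m\geqslant3$. The Euclidean norm is denoted by $|\cdot|$. Put $\gamma(t)=(1,t,\dots,t^{m-1})$. For $1\leqslant l\leqslant18m$, let $T_l$ be the $m\times3$ matrix with columns $\gamma(l),\gamma'(l),\gamma''(l)$, and continue this sequence periodically. Let $\kappa$ be the largest operator norm of the $T_l$.

A *frame* is a $3\times m$ matrix $R$ with orthonormal rows. For $l\leqslant 18m$, the determinant of $RT_l$ is the value at $l$ of the Wronskian of three independent polynomials of degree less than $m$. It therefore vanishes for at most $3m$ of these indices. This use of Wronskians is borrowed from subspace designs [10].

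By compactness of the set of frames, there is $\sigma>0$ such that, for every frame $R$, at least five sixths of the indices in each period satisfy
$$|RT_lv|\geqslant\sigma|v|,\qquad v\in\mathbb R^3 .$$
Such indices are called *good* for $R$.

Choose an integer $b\geqslant16\max\{m,\kappa/\sigma\}$, and put $N=b^4$ and $B=b^5$. For a bounded sequence $g=(g_l)_{l\geqslant1}$ in $\mathbb Z^3$, define
$$\xi(g)=\sum_l B^{-l}T_lg_l\in\mathbb R^m,\qquad \eta(g)=\sum_l B^{-l}g_l\in\mathbb R^3 .$$
Both maps are additive. Let $\Gamma$ be the compact space of sequences with terms in $\{-N,\dots,N\}^3$, and $\mu$ its uniform product measure.

**Lemma 1.** *If $g\neq0$ has all terms in $\{-2mN,\dots,2mN\}^3$, then $\eta(g)\neq0$ and $|\xi(g)|\leqslant16mN\kappa\,|\eta(g)|$.*

*Proof.* All terms have norm at most $4mN$. If $g_l$ is the first nonzero one, then $|\eta(g)|\geqslant(1-8m/b)B^{-l}\geqslant B^{-l}/2$ and $|\xi(g)|\leqslant8mN\kappa B^{-l}$. $\square$

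**Lemma 2.** *Let $\varepsilon_0=\sigma/(32N\kappa)$. A set $S\subseteq\Gamma$ is $\mu$-null in each of the following cases.*

1. *The set $\xi(S)$ lies in an affine hyperplane.*
2. *There are a frame $R$ and a map $u\colon S\to\mathbb R^2$ such that*
$$|R\,\xi(g-g')|\leqslant|u(g)-u(g')|+\varepsilon_0|\xi(g-g')|,\qquad g,g'\in S .$$

*Proof.* Suppose that the preimage of a hyperplane with normal $v\ne0$ has positive measure. It then has relative measure greater than $1-(2N+1)^{-3}$ in some cylinder. Thus, for each large $l$, it contains a sequence together with all modifications of its $l$-th term. This gives $v^{\top}T_l=0$ for all large $l$, which is impossible.

In the second case we may assume that $u$ is bounded, by splitting $S$ into countably many parts. If $g,g'\in S$ first differ at a good index $l$, then
$$|R\,\xi(g-g')|\geqslant(\sigma-8\kappa/b)B^{-l}\geqslant\sigma B^{-l}/2,\qquad|\xi(g-g')|\leqslant8N\kappa B^{-l}.$$
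Hence $|u(g)-u(g')|\geqslant\sigma B^{-l}/4$.

Let $n$ be a multiple of $18m$, and choose a point of $S$ in each cylinder of length $n$ that meets $S$. The terms at the indices $l\leqslant n$ that are not good can be prescribed in at most $(2N+1)^{n/2}$ ways. For each prescription, the chosen points have $\sigma B^{-n}/4$-separated images in a bounded planar set, so there are $O(B^{2n})$ of them. Thus $S$ has outer measure $O(B^{2n}(2N+1)^{-5n/2})$. This tends to zero because $B^2=N^{5/2}$. $\square$

The next lemma is a one-sided variant of the Anderson–Klee argument on singular points of convex sets [2].

Let $U$ be a finite-dimensional real vector space and $H_0$ a subspace with a basis $h_0,\dots,h_m$. Let each element $z$ of a set $S$ carry a label $g_z\in\Gamma$, an element $\omega(z)$ of a linearly ordered set, and a linear functional $\beta_z$ on $U$. Assume that, for a fixed $v\in\mathbb R^m$,
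$$\beta_z(h_0)=1,\qquad(\beta_z(h_1),\dots,\beta_z(h_m))=v+\xi(g_z).$$
A vector $f\in U$ has a *one-sided minimum* at $y\in S$ if $\beta_z(f)\geqslant\beta_y(f)$ holds for all $z$ with $\omega(z)\leqslant\omega(y)$, or for all $z$ with $\omega(z)\geqslant\omega(y)$. For a subspace $W\subseteq U$, let $W[y]$ be the span of the vectors in $W$ that have a one-sided minimum at $y$.

**Lemma 3.** *For each subspace $W$, every $y\in S$ with label outside a $\mu$-null set satisfies*
$$\dim(W[y]\cap H_0)\leqslant3\qquad\text{or}\qquad\dim(W[y]+H_0)\leqslant\dim(W+H_0)-2 .$$

*Proof.* For each $y$ violating both inequalities, choose a basis $f_1^y,\dots,f_q^y$ of $W[y]$ among the vectors with a one-sided minimum at $y$. Put $s_i=1$ if $f_i^y$ satisfies the first alternative of the definition, and $s_i=-1$ otherwise. It suffices to treat a class of points with the same $q$ and the same signs.

Fix a norm on $W+H_0$ and a point $y_0$ of the class, and write $f_i=f_i^{y_0}$. Let $S'$ consist of the points $y$ in the class with $\|f_i^y-f_i\|<\delta$ for all $i$. By the Lindelöf property of $W^q$, it is enough to find $\delta>0$, depending on $y_0$, for which the labels of $S'$ form a null set.

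Take $y,z\in S'$ with $\omega(z)\leqslant\omega(y)$. Let $\Delta$ be the restriction of $\beta_z-\beta_y$ to $W+H_0$, and let $w=\xi(g_z-g_y)$. We have $\Delta(f_i^y)\geqslant0$ when $s_i=1$, and $\Delta(f_i^z)\leqslant0$ when $s_i=-1$. In both cases $s_i\Delta(f_i)\geqslant-\delta\|\Delta\|$. With $u_1=\sum_is_if_i$, this gives
$$\Sigma:=\sum_i|\Delta(f_i)|\leqslant|\Delta(u_1)|+2q\delta\|\Delta\| .$$

Since $y_0$ violates the second inequality, $W+H_0=W[y_0]+H_0+\mathbb Ru_2$ for some $u_2$. Since it violates the first, there are three vectors in $W[y_0]\cap H_0$ whose coefficients at $h_1,\dots,h_m$ form a frame $R$. Consequently,
$$\|\Delta\|\leqslant C\big(\Sigma+|w|+|\Delta(u_2)|\big),\qquad|Rw|\leqslant C\Sigma,$$
where $C$ does not depend on $\delta,y,z$. If $4qC\delta\leqslant1$, these three inequalities yield
$$|Rw|\leqslant2C|\Delta(u_1)|+C|\Delta(u_2)|+4qC^2\delta|w| .$$
Choose $\delta$ so that also $4qC^2\delta\leqslant\varepsilon_0$. Select one point $z\in S'$ for each label, and apply Lemma 2 with $u(g_z)=3C(\beta_z(u_1),\beta_z(u_2))$. $\square$

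## 3. Families with many global maximizers

For $n\geqslant1$, let $G$ be the set of sequences in $\Gamma$ that vanish after the $n$-th term. Define $G'$ in the same way, with terms in $\{-mN,\dots,mN\}^3$. Let $Z$ consist of a point $o$ and disjoint copies $Z_0,\dots,Z_m$ of $G\times G'$. The label $g_z$ is the first component of $z$ on $Z_1,\dots,Z_m$, and the second component on $Z_0$.

A *transversal* of disjoint sets consists of one point from each of them. A transversal of $Z_0,\dots,Z_m$ is *balanced* if its labels sum to zero. Every transversal of $Z_1,\dots,Z_m$ extends to a balanced one.

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$ and $e_0=-e_1-\dots-e_m$. For $\varepsilon,\lambda>0$, put
$$a(z)=\big(e_j+\varepsilon\,\xi(g_z),\ \eta(g_z)\big),\qquad\nu(z)=1,\qquad z\in Z_j,$$
and let $a(o)=0$, $\nu(o)=\lambda|Z|$. Let $H$ be spanned by the constants and the coordinates of $a$, and write $\mathcal E_n=\mathcal E_{\nu,H}$. The values of $a$ include $0$ and all $(e_j,0)$, and $\eta(G)$ spans $\mathbb R^3$. Thus $\mathcal E_n$ has dimension $m+3$.

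**Proposition 1.** *There are $\varepsilon$ and $\lambda$, depending only on $m$, such that for every $n$ the global maximizers of $D(\cdot\|\mathcal E_n)$ are exactly the uniform pm's on balanced transversals. The maximum is*
$$D_n=\ln\frac{\nu(Z)}{m+1}=\ln|Z|+O(1).$$

*Proof.* By symmetry, $\sum_za(z)=0$, so $a$ has mean zero under $Q_0=\nu/\nu(Z)$. It also has mean zero under the uniform pm $P$ on a balanced transversal. Hence $Q_0$ minimizes the divergence of this $P$ from the family, and $D(P\|\mathcal E_n)=D_n$.

Now let $P$ be any pm with $P(o)=0$, and let $\bar a,\bar\xi,\bar\eta$ be the means of $a(z),\xi(g_z),\eta(g_z)$ under $P$. Choose a most probable point $y_j$ in each $Z_j$, and put
$$\pi_j=P(Z_j),\qquad s=\sum_j\Big|\pi_j-\frac1{m+1}\Big|,\qquad\rho=1-\sum_jP(y_j).$$
The $\ell^1$-distance of $P$ from the uniform pm on $\{y_0,\dots,y_m\}$ is at most $s+2\rho$. Lemma 1 applies to $\sum_jg_{y_j}$, and $\xi(g_z),\eta(g_z)$ are bounded uniformly in $n$. Therefore
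$$|\bar\xi|\leqslant C_1(|\bar\eta|+s+\rho).$$
Affine independence of the $e_j$ gives $s\leqslant C_2|\sum_j\pi_je_j|\leqslant C_2(|\bar a|+\varepsilon|\bar\xi|)$. The constants depend only on $m$. Fixing $\varepsilon$ with $4(m+1)C_1C_2\varepsilon\leqslant1$, we obtain
$$s\leqslant(2C_2+1)|\bar a|+\frac{\rho}{2(m+1)} .\tag{1}$$

For $\pi_j>0$, the sum of $P(z)\ln[P(z)/\pi_j]$ over $Z_j$ is at most $\pi_j\ln[P(y_j)/\pi_j]\leqslant P(y_j)-\pi_j$. Also, $\sum_j\pi_j\ln[(m+1)\pi_j]\leqslant(m+1)s^2$. By (1),
$$\ln(m+1)+D(P\|\nu)\leqslant(m+1)s^2-\rho\leqslant C_3|\bar a|^2-\rho/2,\tag{2}$$
where $C_3=2(m+1)(2C_2+1)^2$.

An arbitrary pm has the form $P'=(1-\tau)P+\tau\delta_o$, and the mean of $a$ under $P'$ is $a'=(1-\tau)\bar a$. Note that $(1-\tau)|\bar a|^2\leqslant|a'|^2+\tau\max|a|^2$. For large $\lambda$, convexity and (2) give
$$\ln(m+1)+D(P'\|\nu)\leqslant C_3|a'|^2-(1-\tau)\rho/2-\tau .$$
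The function $u=3C_3\langle a',a\rangle$ belongs to $H$, is bounded uniformly in $n$ and $P'$, and sums to zero. Hence, for large $\lambda$ independent of $n$ and $P'$,
$$\ln\sum_z\nu(z)e^{u(z)}-\ln\nu(Z)\leqslant\frac1{\nu(Z)}\sum_{z\ne o}\big(e^{u(z)}-1-u(z)\big)\leqslant C_3|a'|^2 .$$
Since $u$ has mean $3C_3|a'|^2$ under $P'$, it follows that
$$D(P'\|Q_u)\leqslant D_n-C_3|a'|^2-(1-\tau)\rho/2-\tau .$$

Thus $D_n$ is the maximum, and a maximizer has $\tau=\rho=0$ and $\bar a=0$. By (1), it is uniform on a transversal. This transversal is balanced by Lemma 1. $\square$

The numbers $\varepsilon$ and $\lambda$ are fixed from now on. It is essential that $\varepsilon$ does not shrink as $n$ grows.

## 4. Exposed transversals

A linear space $V$ of functions on a set *exposes* a subset $Y$ if some $f\in V$ vanishes on $Y$ and is positive elsewhere.

Fix $v_1,\dots,v_k\in\mathbb R^m$. A *configuration* is a finite set $X$, partitioned into nonempty blocks $X_1,\dots,X_k$, with labels $g_x\in\Gamma$. The *position* of $x\in X_j$ is $p(x)=v_j+\xi(g_x)$. The configuration is a *witness* if there is $\delta>0$ such that
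$$\dim V\geqslant2k+m-4$$
for every subspace $V\subseteq\mathbb R^X$ with the following two properties:

- $V$ exposes all transversals of the blocks;
- $V$ contains functions within uniform distance $\delta$ of $1$ and of each of the $m$ coordinates of $p$.

A witness remains a witness when points are added or labels are slightly changed.

**Proposition 2.** *For any $v_1,\dots,v_k$ and closed sets $E_1,\dots,E_k\subseteq\Gamma$ of positive measure, there is a witness whose block $X_j$ has its labels in $E_j$ for every $j$.*

Known constructions spend two new coordinates on each point to be exposed [12, 8]. The proposition says that the $m$ given coordinates save at most five of them. Its proof uses Lemma 3 and three lemmas on linear dependences.

For a space $V$ of functions with values in an ordered field, a *dependence* is a finitely supported vector $c$ with $\sum_zc_zf(z)=0$ for all $f\in V$. A *circuit* is a nonzero dependence of minimal support. Every dependence is a sum of circuits whose nonzero entries agree with it in sign. This fact and the Farkas lemma, see [15], hold over any ordered field.

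We also use the product Ramsey theorem [9]. Suppose that the choices of a subset of prescribed size from each of several sufficiently large sets are colored by a given number of colors. Then the sets contain subsets of any prescribed size on which the coloring is constant.

**Lemma 4.** *For given $k$ and $t$ there is a number $r(t)$ with the following property. Let $V$ be a space of functions on the disjoint union of a set $X$ with $|X|\leqslant t$ and at most $k$ sets $A_i$ with $|A_i|\geqslant r(t)$. Then there are pairs $\Pi_i\subseteq A_i$, with union $\Pi$, such that no circuit supported in $X\cup\Pi$ has the same nonzero sign at both points of a pair.*

*Proof.* Order each $A_i$, and color a choice of pairs by the set of sign vectors of the circuits supported in $X\cup\Pi$. By Ramsey's theorem, the color is constant on some three-element subsets of the $A_i$.

Suppose that one of these sign vectors is positive on the $i$-th pair. Fix the other pairs, and let $F$ be the rest of its support. Consider the evaluations at the three points of $A_i$ on the space $\{f\in V\colon f|_F=0\}$. They are nonzero, by minimality of circuits. Any two of them are negative multiples of each other, which is impossible. $\square$

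**Lemma 5.** *In Lemma 4, let $X$ be partitioned into blocks, and let $V$ expose all transversals of these blocks together with the sets $A_i$. Then $V'=\{f|_X\colon f\in V,\ f|_\Pi=0\}$ exposes all transversals of the blocks of $X$.*

*Proof.* Suppose that $V'$ does not expose a transversal $Y$. By the Farkas lemma, some dependence on $X\cup\Pi$ is nonnegative and nonzero on $X\setminus Y$. The same then holds for a circuit $c$. As $c$ has at most one negative entry in each pair, $Y$ extends to a transversal of the blocks and pairs that contains all negative entries. A function $f$ exposing this transversal has $\sum_zc_zf(z)>0$, a contradiction. $\square$

Let $\mathbb K$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on $\mathbb N$. First-order statements about real matrices transfer to $\mathbb K$. An element is *finite* if its absolute value is bounded by a real number. It then differs infinitesimally from a real number, its *standard part*. For $\alpha\geqslant0$ and $\beta>0$, write $\alpha\ll\beta$ if $\alpha/\beta$ is infinitesimal, and $\alpha\lesssim\beta$ if it is finite. Write $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

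**Lemma 6.** *Let $A$ be the disjoint union of $q\leqslant k$ sets of size $r(0)$. For each transversal $Y$, let $f_Y\in\mathbb K^A$ vanish on $Y$ and be positive and not infinitesimal elsewhere. Then there are $2q$ linear combinations of the $f_Y$ with finite coefficients that are finite on $A$ and have linearly independent standard parts.*

*Proof.* Take a singular value decomposition $f_Y(z)=\sum_\alpha s_\alpha u_\alpha(Y)w_\alpha(z)$. Let $V$ be spanned by those $w_\alpha$ for which $s_\alpha$ is not infinitesimal. They equal $s_\alpha^{-1}\sum_Yu_\alpha(Y)f_Y$ and have orthonormal standard parts. So it suffices to show that $\dim V\geqslant2q$.

Otherwise, the pairs of Lemma 4, with $X=\emptyset$, support a circuit $c$ of $V$. Scale it so that an entry of largest absolute value is $c_z=1$. Choose a transversal $Y\not\ni z$ containing all negative entries. Then $\sum_xc_xf_Y(x)\geqslant f_Y(z)$. But this sum is infinitesimal, because $f_Y$ is infinitesimally close to $V$. This is a contradiction. $\square$

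*Proof of Proposition 2.* We use induction on $k$. By Lemma 2, $E_1$ contains $m+1$ labels with affinely independent positions. These force $\dim V\geqslant m+1$, which settles $k\leqslant2$. Let $k\geqslant3$, put $\ell=2k+m-4$, and suppose that no witness exists.

**Step 1. Passage to a limit.** For each $n$, choose a configuration with $n$ points in each block and labels in the sets $E_j$, so that the label distribution of the $j$-th block converges weakly to $\mu(\cdot|E_j)$. It admits a space of dimension less than $\ell$ that exposes all transversals and approximates $1$ and the coordinates of $p$ within $1/n$. Choose an exposing function for each transversal, and take the ultraproduct of all these data.

We obtain a set $\Omega=\Omega_1\cup\dots\cup\Omega_k$ and a space $V$ of $\mathbb K$-valued functions on it, with
$$\dim_{\mathbb K}V<\ell .$$
Each transversal $Y$ has an exposing function $f_Y\in V$. Each point $z$ has a limit label $g_z\in\Gamma$, and thus a position $p(z)$. There are $h_0,\dots,h_m\in V$ whose values are infinitesimally close to $1$ and to the coordinates of $p$.

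Finite products of the $\Omega_j$ carry Loeb probability measures, the limits of the uniform measures. They satisfy Fubini's theorem, see [6]. Random points will refer to these measures. Such points are almost surely distinct, and their labels have the laws $\mu(\cdot|E_j)$. All events used below belong to the $\sigma$-algebras generated by ultraproducts of finite sets.

A *witness for* $J\subseteq[k]=\{1,\dots,k\}$ is a witness with one block in each $\Omega_j$, $j\in J$. Two observations will be used repeatedly.

(a) Suppose that an event has positive probability, and replace one of its random points by several random points. With positive probability, the event then holds for each of them. This follows from Fubini's theorem.

(b) Let $\emptyset\neq J\subsetneq[k]$, and let $S_j\subseteq\Omega_j$, $j\in J$, have positive measure. For large $t$, a sample of $t$ points from each $S_j$ is a witness for $J$ with positive probability. Indeed, the label distribution on $S_j$ has a closed support of positive $\mu$-measure. The induction hypothesis applies to these supports, and being a witness is an open condition. Likewise, $m+1$ points of $S_j$ have affinely independent positions with positive probability, and they then form a witness for $\{j\}$.

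**Step 2. Circuits over a witness.** Let $X$ be a witness for $J$, where $\emptyset\ne J\subsetneq[k]$ and $|X|\leqslant t$. Let $A_i\subseteq\Omega_i$, $i\notin J$, have $r(t)$ points, and choose $\Pi$ by Lemma 4. We claim that
$$\text{some circuit }c\text{ on }X\cup\Pi\text{ is finite on }X\text{ and has }\max\nolimits_\Pi|c|=1 .\tag{3}$$

Suppose not. There are finitely many circuits up to scaling, so for some infinitesimal $\delta$ all of them satisfy $\sum_\Pi|c|\leqslant\delta\sum_X|c|$. Decomposition into circuits extends this inequality to all dependences on $X\cup\Pi$.

For $\varphi\in\mathbb K^\Pi$, the functional $c|_X\mapsto-\sum_\Pi c\,\varphi$ is therefore well defined. Its norm with respect to $\ell^1$ is at most $\delta\max|\varphi|$. By the finite-dimensional Hahn–Banach theorem, $\varphi$ extends to a function on $X\cup\Pi$ that annihilates all dependences and is bounded by $\delta\max|\varphi|$ on $X$. This extension is the restriction of an element of $V$.

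In particular, $V$ restricts onto $\mathbb K^\Pi$. Subtracting such extensions from the $h_i$ shows that the space $V'$ of Lemma 5 approximates $1$ and the coordinates of $p$ infinitesimally. By that lemma and the witness property, $\dim V'\geqslant2|J|+m-4$. Hence $\dim V\geqslant\dim V'+|\Pi|\geqslant\ell$, a contradiction. This proves (3).

Now also fix points $y_j\in\Omega_j$, $j\in J$, and let $Y$ range over their extensions by transversals of the $A_i$. Then
$$\text{it is impossible that }f_Y(x)\ll f_Y(z)\text{ for all }Y,\ x\in X,\ z\in\textstyle\bigcup_iA_i\setminus Y .\tag{4}$$
To see this, take $c$ from (3) with $c_z=1$ for some $z\in\Pi$. Choose $Y\not\ni z$ containing all negative entries of $c$ in $\Pi$. Then $f_Y(z)\leqslant\sum_{x\in X}|c_x|f_Y(x)$, which proves (4).

**Step 3. A common scale for all blocks.** An *array* $A$ consists of $k$ rows, the $j$-th being a finite sequence of distinct points of $\Omega_j$. For a transversal $Y$ of the rows, write $x<Y$ if $x$ precedes the point of $Y$ in its row.

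For nonempty $J\subseteq[k]$, the array has *type* $J$ if the following holds for every transversal $Y$. Whenever $x<Y$ lies in a row $j\in J$ and $z\notin Y$ lies in a row $i\neq j$,
$$f_Y(x)\lesssim f_Y(z),\qquad\text{and moreover}\quad f_Y(x)\ll f_Y(z)\ \text{ if }i\notin J .$$
Types pass to subarrays. Call $J$ *persistent* if random arrays of every size have type $J$ with positive probability. We show that $[k]$ is persistent.

*Some set is persistent.* Choose from every row three entries $z_j',y_j,z_j''$ in this order, and let $Y=\{y_1,\dots,y_k\}$. Record which of the $2k$ values $f_Y(z_j'),f_Y(z_j'')$ are minimal with respect to $\lesssim$. Every large array has a subarray of prescribed size on which this record is constant. Let $J$ be the set of rows contributing a minimal value. Reverse rows as necessary to make $f_Y(z_j')$ minimal for $j\in J$, and delete the two ends of each row. The result has type $J$. There are finitely many choices of subarray, reversals and $J$, so the assertion follows.

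*No singleton is persistent.* Suppose that $\{j\}$ is. Take a row $(x,y_j)$ and other rows of length $r(m+1)$. By Fubini's theorem, all entries except $x$ can be fixed so that the points $x$ giving type $\{j\}$ have positive measure. By (b), they include a witness with $m+1$ points. This contradicts (4).

Let $J$ be a maximal persistent set, so that $|J|\geqslant2$, and fix $j_0\in J$. Call an array $A$ with an additional point $x_0\in\Omega_{j_0}\setminus A$ *regular* if, for all transversals $Y$ and all $z\in A\setminus Y$,
$$\begin{aligned}
f_Y(z)&\gtrsim f_Y(x_0)&&\text{always},\\
f_Y(z)&\asymp f_Y(x_0)&&\text{if }z<Y\text{ lies in a row from }J,\\
f_Y(z)&\gg f_Y(x_0)&&\text{if }z\text{ lies in a row outside }J .
\end{aligned}$$
A point $x\in\Omega$ is *low* if $f_Y(x)\lesssim f_Y(x_0)$ for all transversals $Y$ of $A$.

Take an array of type $J$, remove the first two entries from each row in $J$, and let $x_0$ be one of those removed from row $j_0$. Since $|J|\geqslant2$, any entry can be compared with a removed entry from a different row. Hence the remaining array is regular and all removed points are low. Fubini's theorem gives the following.

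(c) For any row lengths, with positive probability $(x_0,A)$ is regular and the low points have positive measure in every $\Omega_j$, $j\in J$.

Suppose that $J\ne[k]$. To contradict (4), the rows outside $J$ must be made long after the size of a witness has been fixed. For $I\subseteq[k]\setminus J$, consider this statement.

> $S(I)$: For every $n$ there is $t$ such that, for every $n'$, the following has positive probability. The pair $(x_0,A)$, with rows of length $n'$ in $I$ and of length $n$ elsewhere, is regular, and $t$ further random points from each $\Omega_j$, $j\in J$, are low and form a witness for $J$.

By (b), (c) and countable additivity, $S(\emptyset)$ holds. Assume $S(I)$, and let $i\notin I\cup J$. In proving $S(I\cup\{i\})$, we may suppose that $n'\geqslant n$ and that $n$ is large. Then arrays with rows of length at least $n$ almost surely have neither type $\{i\}$ nor type $J\cup\{i\}$.

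Choose $n_1$ so that every 9-coloring of a product of at most $k$ sets of size $n_1$ is constant on a product of $n$-element subsets. Take $t$ from $S(I)$ for $n_1$; it does not depend on $n'$. Make the rows in $I$ very long. Keep one entry of row $i$, and replace it by very many entries using (a). With positive probability, all requirements hold except possibly the comparisons for $z$ in row $i$.

For entries $z',y_i,z''$ of row $i$, in this order, and one entry from every other row, record whether each of $f_Y(z')$ and $f_Y(z'')$ is $\ll$, $\asymp$ or $\gg f_Y(x_0)$. This is a 9-coloring. Apply Ramsey's theorem first to the rows in $I\cup\{i\}$, using as colors the induced colorings of the short rows. Then apply the choice of $n_1$ to the short rows, and delete the ends of row $i$.

We obtain a subarray with rows of length $n'$ in $I\cup\{i\}$ and of length $n$ elsewhere. In it, the comparison for $z$ in row $i$ depends only on the side of $y_i$ on which $z$ lies. Up to reversal of row $i$, there are three cases.

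- If one side gives $\ll$, the subarray has type $\{i\}$.
- If neither side gives $\ll$ and one gives $\asymp$, it has type $J\cup\{i\}$.
- If both sides give $\gg$, it is regular.

The first two cases have probability zero, and there are finitely many subarrays. Thus $S(I\cup\{i\})$ holds.

By induction we reach $S([k]\setminus J)$. With $n=1$ and $n'=r(kt)$, this contradicts (4). Therefore $J=[k]$.

**Step 4. Real coordinates on the blocks.** Consider arrays whose $j$-th row consists of $k\ell+2$ consecutive segments of length $r(0)$, followed by a last entry $y_j$. Let $A^s$ be the union of the $s$-th segments of all rows.

By (b), (c) and Fubini's theorem, we can fix $x_0$, all the segments, and a finite set $X\subseteq\Omega$ with the following properties.

- The positions of $X$ affinely span $\mathbb R^m$.
- For each $j$, the set $X\setminus\Omega_j$ is a witness for $[k]\setminus\{j\}$.
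- For last entries $(y_1,\dots,y_k)$ in a set $E$ of positive measure, the array is regular and all points of $X$ are low.

Normalize the functions $f_Y$ with $x_0\notin Y$ by $f_Y(x_0)=1$.

Call a functional on $V$ *bounded* if it is a combination of evaluations on $X$ with finite coefficients. For $z'\in\Omega_j$, let $S(z')$ be the set of $z\in\Omega_j$ such that $f\mapsto f(z)-\omega f(z')$ is bounded for some finite $\omega$.

By (3), any $r(|X|)$ points of $\Omega_j$ include distinct $z,z'$ with $z\in S(z')$. By Fubini's theorem, every subset of $\Omega_j$ of positive measure therefore meets some $S(z')$ in positive measure. So countably many of these sets cover almost all of $\Omega_j$. Choose $S_j=S(z_j')$ such that $E\cap\prod_jS_j$ has positive measure.

Since the positions of $X$ affinely span, some bounded functional agrees with evaluation at $z_j'$ on $h_0,\dots,h_m$. Subtract it from that evaluation, and call the difference $\psi_j$. Then
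$$f(z)=b_z(f)+\omega(z)\psi_j(f),\qquad z\in S_j,\ f\in V,\tag{5}$$
where $b_z$ is bounded and $\psi_j$ vanishes on $h_0,\dots,h_m$.

The standard parts of the coefficients of $b_z$ define a functional $\beta_z$ on $\mathbb R^X$. Let $H_0\subseteq\mathbb R^X$ be spanned by the standard parts of the $h_i$; it has dimension $m+1$. Each $S_j$ is now in the setting of Lemma 3.

If $f\in V$ is nonnegative and vanishes at $y\in S_j$, then (5) gives
$$b_z(f)-b_y(f)\geqslant(\omega(y)-\omega(z))\,\psi_j(f),\qquad z\in S_j.$$
Thus, if $f$ is also finite on $X$, its standard part has a one-sided minimum at $y$.

**Step 5. Counting dimensions.** Let $\bar V^s$ be the real space of standard parts on $X\cup A^s$ of those $f\in V$ that are finite there. Functions with independent standard parts are independent over $\mathbb K$, so $\dim\bar V^s<\ell$. Let $W_0^s\supseteq H_0$ be the restriction of $\bar V^s$ to $X$, and put
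$$W_j^s=W_{j-1}^s[y_j],\qquad1\leqslant j\leqslant k .$$
Choose $(y_1,\dots,y_k)\in E\cap\prod_jS_j$ one coordinate at a time. At each step, keep a section of positive measure and avoid the null sets of Lemma 3 for the finitely many spaces $W_{j-1}^s$. The alternative of Lemma 3 then holds for all $j$ and $s$.

For $1\leqslant t\leqslant k$, let $L_t^s$ be spanned by the standard parts of $f_Y|_X$, where $Y$ consists of $y_1,\dots,y_t$ and of points of the remaining rows from segments numbered at least $s$. These spaces decrease with $s$ and have dimension less than $\ell$. So we can fix $s\leqslant k\ell+1$ with $L_t^s=L_t^{s+1}$ for all $t$.

By regularity, the functions generating $L_t^{s+1}$ are finite on $X\cup A^s$. By Step 4, their standard parts have one-sided minima at $y_1,\dots,y_t$. Hence
$$L_t^s=L_t^{s+1}\subseteq W_t^s .\tag{6}$$

If $\dim(W_j^s\cap H_0)\geqslant4$ for all $j$, Lemma 3 gives $\dim W_0^s\geqslant m+1+2k>\ell$, which is impossible. Let $t\geqslant1$ be the first index with $\dim(W_t^s\cap H_0)\leqslant3$. Each earlier step lowers $\dim(W_j^s+H_0)$ by at least two. Therefore
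$$\dim W_0^s-\dim W_t^s\geqslant2(t-1)+(m+1)-3=2t+m-4 .\tag{7}$$

Apply Lemma 6 to the $s$-th segments of the last $k-t$ rows, keeping $y_1,\dots,y_t$ in all transversals. It yields $2(k-t)$ combinations with finite coefficients. They are also finite on $X$ and on the other rows of $A^s$, because each $f_Y$ involved is finite there. Their standard parts are independent elements of $\bar V^s$, and by (6) they restrict to elements of $W_t^s$.

Thus the surjection $\bar V^s\to W_0^s/W_t^s$ has a kernel of dimension at least $2(k-t)$. With (7), this gives $\dim\bar V^s\geqslant2k+m-4=\ell$, a contradiction. $\square$

## 5. Enlargements

For an exponential family $\mathcal E$, define the residual divergence
$$\operatorname{res}(\mathcal E,d^*)=\inf_{\mathcal E^*}\ \sup_P\ D(P\|\mathcal E^*).$$
Here $\mathcal E^*$ ranges over the enlargements of dimension at most $d^*$, and $P$ over the global maximizers of $D(\cdot\|\mathcal E)$.

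**Theorem 1.** *Let $d\geqslant8$, and let $\mathcal E_n$ be the families of Section 3 with $m=d-3$. They have dimension $d$, and their maximal divergences $D_n$ tend to infinity. There is a constant $C$, depending only on $d$, such that for all $n$ and all integers $d<d^*\leqslant3d-15$,*
$$\frac{3d-14-d^*}{2(d-2)}\,D_n-C\ \leqslant\ \operatorname{res}(\mathcal E_n,d^*)\ \leqslant\ \frac{3d-2-d^*}{2(d-2)}\,D_n+C .$$

The proof uses the following theorem of Fox, Gromov, Lafforgue, Naor and Pach [7], which extends the same-type lemma of [5]. *For a semialgebraic set $\mathcal R\subseteq(\mathbb R^q)^t$ there is $\alpha>0$ such that any $t$ finite multisets in $\mathbb R^q$ have submultisets, each of relative size at least $\alpha$, whose product is contained in $\mathcal R$ or disjoint from it.*

*Proof.* Put $k=\lceil(d^*-m+6)/2\rceil$. Then $k\leqslant m$ and $d^*+1<2k+m-4$.

We first show that there is $\delta>0$ with the following property. For every $n$ and every $H^*\supseteq H$ of dimension at most $d^*+1$, some transversal $\{y_1,\dots,y_m\}$ of $Z_1,\dots,Z_m$ satisfies
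$$\Big|\Big\{z\ne o\colon u(z)\geqslant\min_{j\in J}u(y_j)\Big\}\Big|\geqslant\delta|Z|\qquad\text{for all }u\in H^*,\ J\subseteq[m],\ |J|=k .\tag{8}$$

Otherwise, take a sequence of counterexamples with $\delta\to0$. Then $n\to\infty$, because (8) is trivial for $\delta\leqslant1/|Z|$. We pass to subsequences freely, and call subsets of $Z$ *large* if their relative sizes stay bounded away from zero. Let $w\colon Z\to\mathbb R^{d^*+1}$ be a map whose coordinates span $H^*$.

Suppose that large sets $S_j\subseteq Z_j$ and a $k$-element set $J$ are given. Along a subsequence, the label distributions of the $S_j$ converge weakly to pm's bounded by a multiple of $\mu$. Apply Proposition 2 to their supports for $j\in J$, with $v_j=e_j/\varepsilon$, to obtain a witness $X$. For $x\in X_j$, let $S_x$ consist of the points of $S_j$ with labels in a small fixed cylinder around $g_x$. These sets are large, and every selection $(z_x)\in\prod_xS_x$ gives a witness.

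For each selection, $H^*$ induces a space on $X$ that contains $1$ and the coordinates of the positions. Its dimension is less than $2k+m-4$, so some transversal is not exposed. By the Farkas lemma, there is a nonzero dependence whose negative entries form a subset $F$ of a transversal. Its entries sum to zero. Hence $F\neq\emptyset$ and
$$\operatorname{conv}\{w(z_x)\colon x\in F\}\cap\operatorname{conv}\{w(z_x)\colon x\in X\setminus F\}\ne\emptyset .\tag{9}$$

For each of the finitely many sets $F$, condition (9) is semialgebraic. By the quoted theorem, the $S_x$ can be shrunk to large sets such that (9) holds with one $F$ for all selections. Replace $S_j$ by $S_x$ whenever $x\in F\cap X_j$.

Now take any $y_j\in S_j$, $j\in J$, and any $u\in H^*$. By (9), it cannot happen that every $S_x$ with $x\notin F$ has a point where $u<\min_{j\in J}u(y_j)$. So the set in (8) contains one of these large sets entirely.

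This conclusion survives further shrinking of the $S_j$. Starting from $S_j=Z_j$ and treating all $J$ in turn, we obtain (8) with a fixed positive $\delta$ along a subsequence. This contradiction proves the assertion.

Extend a transversal satisfying (8) to a balanced one, and let $P$ be uniform on it. By Proposition 1, $P$ is a global maximizer. Let $Q\in\mathcal E_{\nu,H^*}$. Since $\nu=1$ outside $o$, (8) shows that any $k$ of the points $y_1,\dots,y_m$ include one with $Q(y_j)\leqslant1/(\delta|Z|)$. So at least $m-k+1$ of them have this property, and
$$D(P\|Q)\geqslant\frac{m-k+1}{m+1}\,\ln(\delta|Z|)-\ln(m+1).$$
The lower bound follows from $2(m-k+1)\geqslant3d-14-d^*$ and $D_n=\ln|Z|+O(1)$.

For the upper bound we use squares, as in [12]. Number the points of $Z$ by distinct integers $t(z)$, and put $q=\lfloor(d^*-d-1)/2\rfloor$. Enlarge $H$ by the $2q+1$ functions
$$\mathbb 1_{Z_j},\quad t\,\mathbb 1_{Z_j}\quad(1\leqslant j\leqslant q),\qquad t^2\,\mathbb 1_{Z_1\cup\dots\cup Z_q}.$$
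Let $P$ be uniform on a balanced transversal $\{y_0,\dots,y_m\}$. The enlarged space contains the function $u$ equal to $[1-(t-t(y_j))^2]\ln|Z|$ on $Z_j$ for $1\leqslant j\leqslant q$, and to zero elsewhere.

The total mass of $\nu e^u$ is $O(|Z|)$. Its value is $|Z|$ at $y_1,\dots,y_q$ and $1$ at the other points of the transversal. Therefore
$$D(P\|Q_u)\leqslant\frac{m+1-q}{m+1}\,\ln|Z|+O(1).$$
Here $2(m+1-q)\leqslant3d-2-d^*$, and by Proposition 1 there are no other global maximizers. $\square$

**Corollary 1.** *Let $d^*(d)$ be the least integer such that every exponential family of dimension $d$ on a finite set has an enlargement of dimension at most $d^*(d)$ capturing all its global maximizers. For $d\geqslant8$,*
$$3d-14\leqslant d^*(d)\leqslant3d+2 .$$
*Moreover, $\operatorname{res}(\mathcal E,3d-15)$ is unbounded over the families $\mathcal E$ of dimension $d$.*

*Proof.* The upper bound is [12, Proposition 3]. The remaining assertions follow from Theorem 1 with $d^*=3d-15$. $\square$

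The additive constant in Corollary 1 is not determined here, and the compactness arguments give no explicit value for the constant in Theorem 1. The heavy atom $o$ is used in Proposition 1. Whether the lower bound for global maximizers persists with the counting measure as reference measure is left open.
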